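# Two Hoeffding Bounds Suffice: A Short Proof of the Generalization Bound Under Real–Synthetic Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. bound the test risk of a wide network trained on real and synthetic data by its training losses, two empirical discrepancies and a neural tangent kernel (NTK) term. Their proof imports a generalization theorem for gradient descent on wide networks. We obtain a stronger inequality from two applications of Hoeffding's inequality. The NTK and width terms disappear, the confidence terms shrink, and no condition on the architecture or training algorithm remains. One correction is unavoidable: we show by example that the theorem is false under its printed hypothesis on the discrepancy class. Our replacement is, up to an enlargement of the class that changes no empirical discrepancy, necessary and sufficient for the first step of the original proof to be valid on all finitely supported distributions.

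## 1 Introduction

Training sets for large language models (LLMs) often combine collected and generated examples, so a guarantee on test performance must account for both sources. Wang et al. [1, Theorem 1] give such a guarantee and derive a data valuation score from it. Their argument compares the test risk with the population training risk, and then compares that with the empirical training risk. The second comparison is the expensive one, because the model depends on the training sample. For it they quote an NTK lemma adapted from [2, 3].

This raises two questions. **(Q1)** What must be assumed about the function class that defines the discrepancy? **(Q2)** Given that assumption, does the proof need to analyze training?

For **(Q1)**, the printed assumption is insufficient (Proposition 1), so no proof of the literal statement exists. The assumption supplies one side of a two-sided inequality, and the original proof needs both sides (Proposition 2).

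For **(Q2)**, the answer is no. We compare the test distribution directly with the training *sample*. Once that sample is fixed, a single function nearly attains the discrepancy, and the independent test sample estimates its mean. This yields the whole conclusion of [1], with fewer terms and smaller constants, simultaneously for all iterates of any training algorithm (Theorem 1). The complete proof is Appendix A.1.

## 2 Preliminary

In this section we fix notation and recall the bound to be proved.

**Notations.** Examples $z=(x,y)$ lie in a measurable set $\mathcal Z\subseteq\mathcal X\times[0,1]$. The training sample $S=S_1\cup S_2$ has $n$ points: $\pi n$ real points with law $\mathcal D$ and $(1-\pi)n$ synthetic points with law $\mathcal D'$. Put $\mathcal D_S=\pi\mathcal D+(1-\pi)\mathcal D'$. The test sample $T$ has $N$ points with law $\mathcal D_T$. All points are independent. Terms involving an empty $S_i$ are omitted.

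We identify a sample with its empirical distribution and write $Pg$ for the mean of $g$ under $P$. Models form a class $\mathcal F$ of functions $\mathcal X\to[0,1]$. The loss $\ell$ takes values in $[0,1]$; in [1] it is $\ell(u,y)=(u-y)^2/2$. Set $\ell_f(z)=\ell(f(x),y)$ and $\mathcal L_P(f)=P\ell_f$, and fix a minimizer $f^*$ of $\mathcal L_{\mathcal D_T}+\mathcal L_{\mathcal D_S}$.

Let $\mathcal H$ be a nonempty class of functions on $\mathcal Z$, each with range in an interval of length one. The discrepancy is
$$d_{\mathcal H}(Q,P)=\sup_{h\in\mathcal H}|Qh-Ph|.$$
As usual, these functions and suprema are assumed measurable. Throughout, $0<\delta<1/2$ and
$$r(k,\delta)=\sqrt{\frac{\log(1/\delta)}{2k}}.$$

**Hoeffding's Inequality [4].** Take $k$ independent random variables, each confined to an interval of length one. With probability at least $1-\delta$, their average exceeds its expectation by at most $r(k,\delta)$. The same holds for the deviation in the other direction.

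**LLM Generalization.** Consider a network $f(x;\theta)$ of width $m$, initialized at $\theta_0$, on inputs of norm at most one. Let $\Theta_0$ be the Gram matrix of the gradients $\nabla_\theta f(x_i;\theta_0)$ on $S$, with infinite-width limit $\Theta_\infty$. Let $\hat y_i=y_i-f(x_i;\theta_0)$. Theorem 1 of [1] assumes that these gradients have norm at most $B$, that $\Theta_0$ is positive definite, that $m$ is large, and that gradient descent uses a step size
$$\eta<\min\Big\{\frac{2}{m(\lambda_{\min}(\Theta_\infty)+\lambda_{\max}(\Theta_\infty))},\ \frac{n}{\lambda_{\max}(\Theta_0)}\Big\}.$$
Its hypothesis on $\mathcal H$ is
$$|f-f^*|\le h\le 1\quad\text{for some }h\in\mathcal H.\tag{1}$$
Collect the loss and discrepancy terms in
$$\begin{aligned}A(f)={}&\pi\mathcal L_{S_1}(f)+(1-\pi)\mathcal L_{S_2}(f)+\pi d_{\mathcal H}(T,S_1)+(1-\pi)d_{\mathcal H}(T,S_2)\\&+\mathcal L_{\mathcal D_T}(f^*)+\mathcal L_{\mathcal D_S}(f^*).\end{aligned}$$
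The conclusion is that, for a constant $c>0$ and with probability at least $1-2\delta$,
$$\begin{aligned}\mathcal L_{\mathcal D_T}(f)\le{}&A(f)+2B\sqrt{\frac{\hat y^\top\Theta_0^{-1}\hat y}{n}}+\sqrt{\frac{2\max(\pi,1-\pi)\log(8/\delta)}{n}}\\&+\frac{2c}{\sqrt m}+3r(n,\delta/4)+r(N,\delta/4).\end{aligned}\tag{2}$$

**Problem Definition.** We seek the correct form of (1), and an elementary proof of (2) under it.

## 3 Theoretical Analysis

In this section we first correct the hypothesis and then state the bound. The proofs are in Appendix A.

**The Hypothesis on $\mathcal H$.** The proof in [1] opens with the transfer inequality
$$\mathcal L_Q(f)\le\mathcal L_P(f)+d_{\mathcal H}(Q,P)+\mathcal L_Q(f^*)+\mathcal L_P(f^*).\tag{3}$$
It is written for $(P,Q)=(\mathcal D_S,\mathcal D_T)$, but these distributions are arbitrary and the minimality of $f^*$ is not used. The derivation replaces $|\ell_f-\ell_{f^*}|$ successively by $\ell_f-\ell_{f^*}$, by $|f-f^*|$ and by $h$, inside an integral against the *signed* measure $P-Q$. Such an integral is not monotone in its integrand, and the error affects the theorem itself.

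> **Proposition 1 (The Printed Hypothesis Is Insufficient).** Under the assumptions recalled in Section 2, inequality (2) can fail for all large $m$, with probability arbitrarily close to one. This happens for the squared loss even when all domains share one labeling function and $\mathcal H=\{|f-f^*|:f\in\mathcal F\}$.

We say that $\mathcal H$ **brackets** $f$ if some $h\in\mathcal H$ satisfies
$$\ell_f-\ell_{f^*}\ \le\ h\ \le\ \ell_f+\ell_{f^*}\qquad\text{on }\mathcal Z.\tag{4}$$
For a 1-Lipschitz loss, (1) already gives the left inequality. The right inequality is the correction. Condition (4) holds whenever $\mathcal H$ contains one of the following:

- $|\ell_f-\ell_{f^*}|$ or $\ell_f-\ell_{f^*}$, the functions whose means the original proof sets out to compare;
- $|f-f^*|$, when the loss is the absolute error, as in [5];
- $\ell_f$ itself, as in [6].

The function $h$ may depend on the label. If the domains share a labeling function, we can take $\mathcal Z$ to be its graph, and $h$ is then a function of $x$ alone.

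To see that (4) asks no more than the original argument needs, let $\overline{\mathcal H}$ be the pointwise closure of the convex hull of $\{\pm h+a:h\in\mathcal H,\ a\in\mathbb R\}$.

> **Proposition 2 (The Correction Is Minimal).** The classes $\mathcal H$ and $\overline{\mathcal H}$ define the same discrepancy between finitely supported distributions. For fixed $f$ and $f^*$, inequality (3) holds for all finitely supported $P,Q$ if and only if $\overline{\mathcal H}$ brackets $f$.

**LLM Generalization Bound.** The main result uses neither proposition.

> **Theorem 1 (Generalization Under Real and Synthetic Mixtures).** With probability at least $1-2\delta$, every model $f$ bracketed by $\mathcal H$ satisfies
> $$\mathcal L_{\mathcal D_T}(f)\le A(f)+r(n,\delta)+r(N,\delta).\tag{5}$$
> In particular, whenever $\Theta_0$ is positive definite, these models satisfy (2) for every width, every step size and every $c>0$.

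**Remark #1:** One event serves all models. The bound therefore covers every gradient descent iterate at once, and it survives model selection on $T$.

**Remark #2:** Bracketing is used only to obtain (3) for $(P,Q)=(S,\mathcal D_T)$. The same proof thus works under *any* repair of (1) that makes (3) valid for arbitrary distributions. One could instead postulate (3) for the single pair $(\mathcal D_S,\mathcal D_T)$. The short proof does not apply to that variant. Appendix B treats it for networks that stay close to their linearization.

**Remark #3:** Model capacity still matters, because a richer class $\mathcal H$ has larger empirical discrepancies. Both (2) and (5) can be vacuous for this reason. Theorem 1 shows that the discrepancy terms already pay for capacity, so the NTK term need not pay for it again.

## 4 Method

The simplification comes from the choice of intermediate quantity.

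| Step | Proof in [1] | Proof here |
|---|---|---|
| Transfer inequality | Between $\mathcal D_T$ and $\mathcal D_S$ | Between $\mathcal D_T$ and $S$ |
| Training risk that must concentrate | That of the trained model $f$ | That of the fixed model $f^*$ |
| Tool for that step | NTK generalization lemma | Hoeffding's inequality |
| Estimating the discrepancy | Concentration on $S_1$, $S_2$ and $T$ | One-sided concentration on $T$ |

The risk $\mathcal L_{\mathcal D_S}(f)$ appears on neither side of (2), and controlling it is the only purpose of the NTK lemma in [1]. Our proof never introduces it.

## 5 Related Work

**Discrepancy Bounds.** Inequality (3) and its triangle-inequality proof go back to Ben-David et al. [5]. Mansour, Mohri and Rostamizadeh [7] and Mohri and Muñoz Medina [6] treat general losses, with Rademacher terms in their sample bounds. The closest precedent for our argument is the maximal discrepancy penalty of Bartlett, Boucheron and Lugosi [8], which controls overfitting by comparing two halves of a sample. Lemma 1 below is a form of the ghost-sample argument of Vapnik and Chervonenkis [9]. These techniques are not new. Our observation is that the test set in (2) is already a ghost sample, which makes the NTK analysis unnecessary.

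**Data Valuation and Synthetic Data.** Wu, Shu and Low [2] combined a discrepancy with an NTK term for data valuation. Wang et al. [1] extended this to mixtures, and we keep their splitting of the loss and discrepancy between $S_1$ and $S_2$. LAVA [10] values data without reference to a learning algorithm, using a Wasserstein bound on validation loss. Recent bounds for synthetic augmentation rely on Rademacher complexity [11] or algorithmic stability [12].

## 6 Conclusion

The generalization bound of [1] needs a two-sided hypothesis on its discrepancy class. Under that hypothesis, a stronger bound follows from Hoeffding's inequality, applied once to each sample, with no analysis of the network or its training.

## Appendix A: Proofs of Theoretical Analysis

### A.1 Proof of Theorem 1

We first show that sampling is unlikely to reduce a discrepancy by much, however large $\mathcal H$ is.

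**Lemma 1.** *Let $P$ be a fixed distribution, and let $U$ consist of $k$ independent points whose laws average to $Q$. With probability at least $1-\delta$,*
$$d_{\mathcal H}(Q,P)\le d_{\mathcal H}(U,P)+r(k,\delta).$$

*Proof.* Given $\gamma>0$, choose $g\in\mathcal H\cup(-\mathcal H)$ with $Qg-Pg\ge d_{\mathcal H}(Q,P)-\gamma$. This choice does not depend on $U$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$d_{\mathcal H}(U,P)\ge Ug-Pg\ge Qg-Pg-r(k,\delta)\ge d_{\mathcal H}(Q,P)-\gamma-r(k,\delta).$$
The events defined by the two outer expressions decrease to the claimed event as $\gamma\downarrow0$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $T$, conditionally on $S$. Apply Hoeffding's inequality to the fixed function $\ell_{f^*}$ on $S$, whose points have average law $\mathcal D_S$. With probability at least $1-2\delta$, both
$$d_{\mathcal H}(\mathcal D_T,S)\le d_{\mathcal H}(T,S)+r(N,\delta)\quad\text{and}\quad\mathcal L_S(f^*)\le\mathcal L_{\mathcal D_S}(f^*)+r(n,\delta).\tag{6}$$
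For any $f$ and $h$ satisfying (4),
$$\begin{aligned}\mathcal L_{\mathcal D_T}(f)-\mathcal L_{\mathcal D_T}(f^*)&\le\mathcal D_Th\\&\le Sh+d_{\mathcal H}(\mathcal D_T,S)\\&\le\mathcal L_S(f)+\mathcal L_S(f^*)+d_{\mathcal H}(\mathcal D_T,S).\end{aligned}\tag{7}$$
As distributions, $S=\pi S_1+(1-\pi)S_2$. Hence
$$\mathcal L_S(f)=\pi\mathcal L_{S_1}(f)+(1-\pi)\mathcal L_{S_2}(f),\qquad d_{\mathcal H}(T,S)\le\pi d_{\mathcal H}(T,S_1)+(1-\pi)d_{\mathcal H}(T,S_2).$$
Substituting these relations and (6) into (7) gives (5). Finally, (5) implies (2), since $r(k,\delta)\le r(k,\delta/4)$ and the extra terms in (2) are nonnegative. ∎

### A.2 Proof of Proposition 1

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and let $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$. Take $\mathcal D=\mathcal D'$ uniform on the points $(e_i,\frac12)$, and $\mathcal D_T$ uniform on the points $(-e_i,0)$. Consider the $[0,1]$-valued network
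$$f(x;b,a,W)=\frac12+\frac13\tanh(b\,\mathbf 1^\top x)+\frac1{100}\tanh\Big(\frac{a^\top Wx}{\sqrt m}\Big),$$
with $b\in\mathbb R$, $a\in\mathbb R^m$ and $W\in\mathbb R^{m\times d}$. Initialize it at $b=0$, $a=\mathbf 1$, $W=0$.

*The assumptions hold.* The training inputs are distinct with probability at least $1-n^2/(2d)$. On that event, $\Theta_0=\frac19\mathbf 1\mathbf 1^\top+10^{-4}I$ for every $m$. This matrix is positive definite, and we may take $B=1$. The class $\mathcal H=\{|f-f^*|:f\in\mathcal F\}$ satisfies (1).

*The left side of (2).* The initial model $f\equiv\frac12$ fits $S$ exactly, so gradient descent never moves. Its test risk is $\frac18$.

*The right side of (2).* The training losses vanish, and so does the NTK term because $\hat y=0$. Every model satisfies $f(-x)=1-f(x)$. With $u_i=f(e_i)$, this gives
$$\mathcal L_{\mathcal D_S}(f)+\mathcal L_{\mathcal D_T}(f)=\frac1{2d}\sum_{i=1}^d\Big[(u_i-\tfrac12)^2+(1-u_i)^2\Big].$$
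The minimum is $\frac1{16}$, attained exactly when every $u_i=\frac34$. The parameters $\tanh b=\frac34$, $W=0$ realize it. Each function $|f-f^*|$ is therefore within $\frac1{100}$ of the constant $|\frac13\tanh b-\frac14|$, so every discrepancy is at most $\frac1{50}$.

Thus the trained model has $A(f)\le\frac1{16}+\frac1{50}<\frac18-0.04$. Choose $n$ and $N$ so that the confidence terms total less than $0.02$, and then take $d$ as large as desired. On the event above, (2) fails as soon as $2c/\sqrt m<0.02$. ∎

Here $f^*$ minimizes over $\mathcal F$. If it minimizes over all functions instead, both of its risks vanish, and the same example refutes (2) with $\mathcal H=\{1\}$.

### A.3 Proof of Proposition 2

For finitely supported $P,Q$, the map $h\mapsto Qh-Ph$ is linear, continuous under pointwise convergence, and zero on constants. Hence $d_{\overline{\mathcal H}}(Q,P)=d_{\mathcal H}(Q,P)$. If $\overline{\mathcal H}$ brackets $f$, the chain (7), with $(P,Q)$ in place of $(S,\mathcal D_T)$, proves (3).

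Otherwise, the closed convex set $\overline{\mathcal H}\subseteq\mathbb R^{\mathcal Z}$ is disjoint from
$$K=\{g:\ell_f-\ell_{f^*}\le g\le\ell_f+\ell_{f^*}\}.$$
As a product of nonempty compact intervals, $K$ is compact and convex. The Hahn–Banach separation theorem gives a continuous linear functional $\nu$ with $\inf_K\nu>\sup_{\overline{\mathcal H}}\nu$.

In the product topology, $\nu$ is a finitely supported signed measure. It is nonzero, and its total mass is zero because $\overline{\mathcal H}$ is invariant under adding constants. After scaling, $\nu=Q-P$ for probability measures with disjoint finite supports. Choose $g\in K$ equal to its lower limit on the support of $Q$ and to its upper limit elsewhere. Since $\overline{\mathcal H}$ is symmetric,
$$Q(\ell_f-\ell_{f^*})-P(\ell_f+\ell_{f^*})=\nu(g)>\sup_{\overline{\mathcal H}}\nu=d_{\mathcal H}(Q,P).$$
This violates (3). ∎

## Appendix B: Transfer for a Single Pair of Distributions

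This appendix covers the variant in Remark #2 and is not needed for Theorem 1. If (3) is postulated only for $(\mathcal D_S,\mathcal D_T)$, then $\mathcal H$ may carry no information about the model: take $\mathcal D_T=\mathcal D_S$ and $\mathcal H=\{1\}$. That information must then come from the network. Since [1] does not fix its layer maps or initialization, we take closeness to the linearized network, the regime studied in [13], as an explicit hypothesis. The argument is the standard Rademacher one, as in [14], with constants adjusted to fit (2).

Use the squared loss and fix $\theta_0$. Write $f_0=f(\cdot\,;\theta_0)$ and $\phi(x)=\nabla_\theta f(x;\theta_0)$, and assume $\|\phi(x)\|\le B$ for all inputs. Let $w_t$ be the gradient descent iterates on $w\mapsto\mathcal L_S(f_0+\langle w,\phi\rangle)$, with $w_0=0$ and $0<\eta<n/\lambda_{\max}(\Theta_0)$.

> **Proposition 3.** With probability at least $1-2\delta$, the following holds. If $\Theta_0$ is positive definite, then (2) holds for every $f\in\mathcal F$ that satisfies (3) for $(\mathcal D_S,\mathcal D_T)$ and is uniformly within $c/\sqrt m$ of some $f_0+\langle w_t,\phi\rangle$.

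We use three standard facts [15]. None requires identically distributed points; compare the proof of [6, Theorem 1]. The $\sigma_i$ are independent uniform signs.

- *Symmetrization:* for a uniformly bounded class of functions $g$, $\mathbb E\sup_g(\mathcal D_Sg-Sg)\le\frac2n\mathbb E\sup_g\sum_i\sigma_ig(z_i)$.
- *Contraction:* for $L$-Lipschitz $\psi_i$ and bounded $V\subset\mathbb R^n$, $\mathbb E\sup_{v\in V}\sum_i\sigma_i\psi_i(v_i)\le L\,\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i$.
- *Bounded differences:* if changing one of $n$ independent points changes $G$ by at most $1/(2n)$, then $\Pr(G>\mathbb EG+s)\le e^{-8ns^2}$ for $s>0$.

*Proof.* Let $J$ have rows $\phi(x_i)^\top$, and put $R=(\hat y^\top\Theta_0^{-1}\hat y)^{1/2}$. Induction gives
$$w_t=J^\top\Theta_0^{-1}\big(I-(I-\eta\Theta_0/n)^t\big)\hat y.$$
The eigenvalues of $I-\eta\Theta_0/n$ lie in $[0,1]$, so $\|w_t\|\le R$.

Let $\kappa$ denote clipping to $[0,1]$, and let $g_w=\kappa(f_0+\langle w,\phi\rangle)$. For integers $k\ge1$ set
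$$G_k=\sup_{B\|w\|\le k}\big[\mathcal L_{\mathcal D_S}(g_w)-\mathcal L_S(g_w)\big].$$
The slopes of $u\mapsto\ell(\kappa(f_0(x)+u),y)$ lie in $[-y,1-y]$. This map is therefore $(\frac12-y)u$ plus a $\frac12$-Lipschitz function.

Independent centered vectors satisfy $\mathbb E\|\sum_iv_i\|\le(\sum_i\mathbb E\|v_i\|^2)^{1/2}$. Applied to the centered versions of $(\frac12-y_i)\phi(x_i)$, this bounds the contribution of the linear part to $\mathbb EG_k$ by $k/(2\sqrt n)$. Applied to $\sigma_i\phi(x_i)$ after symmetrization and contraction, it bounds the other contribution by $k/\sqrt n$.

Now apply bounded differences with failure probability $2^{-k}\delta$ for each $k$, and use $\sqrt{k\log(2)/8}\le0.3k$. With probability at least $1-\delta$,
$$G_k\le\frac{1.8k}{\sqrt n}+\frac12r(n,\delta)\qquad\text{for all }k\ge1.$$
Take $k=\lfloor BR\rfloor+1$. We have $|f-g_{w_t}|\le c/\sqrt m$, the loss is 1-Lipschitz on $[0,1]$, and $1/\sqrt n\le r(n,\delta/4)$. Therefore
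$$\mathcal L_{\mathcal D_S}(f)\le\mathcal L_S(f)+\frac{2BR}{\sqrt n}+\frac{2c}{\sqrt m}+3r(n,\delta/4).$$
Applying Lemma 1 to $S$ and then to $T$ gives, with probability at least $1-\delta$,
$$d_{\mathcal H}(\mathcal D_T,\mathcal D_S)\le d_{\mathcal H}(T,S)+r(n,\delta/2)+r(N,\delta/2).$$
Insert both estimates into (3) and split $S$ as in Appendix A.1. This yields (2), because $r(n,\delta/2)^2\le2\max(\pi,1-\pi)\log(8/\delta)/n$ and $r(N,\delta/2)\le r(N,\delta/4)$. ∎
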